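# CONVERTING POLICY COVERS INTO NASH EQUILIBRIA AT THE MINIMAX RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A policy cover tells a learner where it can collect data, but not how much data an equilibrium requires. We study this question in zero-sum Block games with horizon $H$, $S$ latent states, $A\times B$ actions and $F$ candidate decoders. Given a cover with $M$ members and unknown coverage factor $R$, we learn an $\varepsilon$-Nash pair from

$$\widetilde O\left(\frac{H^2M(HS+\log F)}{\varepsilon}+\frac{H^4RSAB+H^3R(A+B)\log F}{\varepsilon^2}\right)$$

episodes. In the leading term, the decoder costs $A+B$ rather than $AB$, and it is paid for once across all stages. Both $\varepsilon^{-2}$ terms are necessary for learners that sample through the cover, so the bound is minimax optimal up to logarithms whenever $M\le HR(A+B)/\varepsilon$. A term of order $M/\varepsilon$ is also necessary. Our calibration step is optimal up to logarithms at a single stage, and it improves the previous guarantee by a factor $R\min\{S,\log F\}$. Without a supplied cover, the same leading term holds with $R=S$. For large decoder classes and small $\varepsilon$, this gives the online sample complexity of zero-sum Block games as $\widetilde\Theta(H^3S(A+B)\log F/\varepsilon^2)$.

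## 1 INTRODUCTION

Turning a policy cover into an equilibrium has two costs. The learner must find a mixture of the cover's members that visits every important state often enough. It must then learn to play from observations that it cannot decode. Anonymous (2027), cited below as CPC, formulated this conversion and proved that

$$N_{\rm cover}+\widetilde O\left(\frac{H^3MRS\log F}{\varepsilon}+\frac{H^5R\,AB\,L_Q}{\varepsilon^2}\right)\tag{1}$$

episodes suffice. There $R$ is a known bound on the coverage factor, and $L_Q$ is the log-size of a Bellman-closed regression class. For the class of all tables over all decoders, which CPC uses in its explicit instance, $L_Q$ has order $SAB+\log F$ up to logarithms. CPC leaves open whether its $\varepsilon^{-1}$ term is necessary.

Two obstacles stand between (1) and the optimal rate. The first is that calibration measures every member accurately enough to trust it with all the weight. We measure a member more accurately only when its weight grows. We also control the total uncovered mass instead of each state separately.

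The second is that regression learns the decoder and all $SAB$ table entries together, under uniform joint actions and afresh at every stage. We separate these tasks. Uniform actions build one table of intervals per decoder. Only the true decoder's table must be valid, so this step does not pay for $\log F$. The tables are then merged by a betting procedure that samples only unilateral deviations and carries its wealth from one stage to the next.

The paper has three results.

- **Calibration at optimal cost.** Without knowing $R$, we attain coverage factor $4R$ with total uncovered mass $\alpha$ from $\widetilde O(HM(HS+\log F)/\alpha)$ roll-ins. At a single stage this cannot be improved (Theorem 2 and Proposition 9).
- **Nash learning with an additive decoder cost.** In the fitting term of (1), $H^5AB\log F$ becomes $H^3(A+B)\log F$, and $H^5S(AB)^2$ becomes $H^4SAB$. The required cover accuracy is unchanged (Corollary 5). A cover provider of cost $O(\varepsilon^{-1})$, up to logarithms, makes the improvement end to end (Corollary 7).
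- **Matching lower bounds.** Both fitting terms are necessary, as is a term $H^3MR/\varepsilon$. The decoder term is necessary even with unrestricted online access (Theorem 8).

## 2 SETTING: BLOCK GAMES AND COVER QUERIES

**Game and objective.** We use the model of CPC. There are $J=AB$ joint actions $j=(a,b)$. The known rewards $r_h(x,j)\in[0,1]$ may depend on the whole observation $x$. A Markov product pair $(\pi,\nu)$ is $\varepsilon$-Nash if

$$\operatorname{Gap}(\pi,\nu)=\sup_{\pi'}V^{\pi',\nu}-\inf_{\nu'}V^{\pi,\nu'}\le\varepsilon .$$

**Latent structure.** The latent state is $Z_h=\phi^\star(X_h)\in[S]$, where $\phi^\star$ is an unknown member of a known class $\Phi$ of size $F\ge2$. The law of $Z_{h+1}$ depends only on $h$, $Z_h$ and the joint action. Given $Z_h=z$, the observation has law $O_h(\cdot\mid z)$ under every policy. A *cell* is a set $\{x:\phi(x)=y\}$ with $\phi\in\Phi$. For a joint-action policy $\omega$, put $d_h^\omega(z)=\Pr_\omega(Z_h=z)$ and $v_h(z)=\sup_\omega d_h^\omega(z)$.

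**Libraries.** A library has $M$ policies per stage, with repetitions allowed. Member $(h,i)$ induces an observation law $P_{h,i}$ and a latent law $p_{h,i}$. For weights $w=(w_h)_h$ with $w_h\in\Delta_M$, write

$$c_h(z)=\max_i p_{h,i}(z),\qquad q_h^w(z)=\sum_i w_{h,i}\,p_{h,i}(z).$$

The library is a $(1,\eta)$ *cover* if $c_h\ge v_h-\eta$ for all $h$, and an *exact cover* if $\eta=0$. Its *coverage factor* $R$ is the smallest number for which some $w^\circ$ has $Rq_h^{w^\circ}\ge c_h$ for all $h$. As CPC observes, $1\le R\le\min\{M,S\}$: one can mix all members, or one maximizer per state.

**Access and conventions.** A *query* selects $(h,i)$, observes $X_h\sim P_{h,i}$, chooses a joint action, and observes $X_{h+1}$. It costs one episode. After cover construction, CPC's algorithm uses only queries.

Throughout, $0<\delta\le1/2$ and $0<\varepsilon\le H$. Tildes hide powers of logarithms of $H,S,A,B,M,\log F,1/\delta$ and the inverse accuracy. They never hide a factor $\log F$. Computation counts real arithmetic, decoder and reward evaluations, and matrix-game solutions. Ties are broken by fixed measurable rules.

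## 3 ADAPTIVE CALIBRATION OF POLICY COVERS

### 3.1 THE TOTAL DEFICIT IS OBSERVABLE

Define the *deficit* of $w$ at factor $\kappa$ by

$$\operatorname{Def}_\kappa(w)=\sum_{h,z}\big(c_h(z)-\kappa q_h^w(z)\big)_+ .$$

A *probe* $\zeta=(\phi,\iota)$ consists of a decoder and a map $\iota:[H]\times[S]\to\{0,\dots,M\}$. It defines sets $E_{h,i}=\{x:\iota(h,\phi(x))=i\}$ and $E_h=\bigcup_{i\ge1}E_{h,i}$. Its demand and supply are

$$C(\zeta)=\sum_{h}\sum_{i\ge1}P_{h,i}(E_{h,i}),\qquad U_w(\zeta)=\sum_{h}\sum_{i\ge1}w_{h,i}P_{h,i}(E_h).$$

The following is a quantitative form of CPC's Lemma 1.

**Lemma 1 (Probes measure the deficit).** *For all $w$ and $\kappa$, we have $\operatorname{Def}_\kappa(w)=\max_\zeta\{C(\zeta)-\kappa U_w(\zeta)\}$.*

*Proof.* Because the emissions do not depend on the member,

$$C(\zeta)-\kappa U_w(\zeta)\le\sum_{h,z}\big(c_h(z)-\kappa q_h^w(z)\big)O_h(E_h\mid z)\le\operatorname{Def}_\kappa(w).$$

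Equality holds for the probe that uses $\phi^\star$, assigns each deficient state to a member attaining $c_h(z)$, and assigns the other states to $0$. ∎

### 3.2 THE FINITE-SAMPLE GUARANTEE

**Theorem 2 (Adaptive calibration).** *For any library and $\alpha\in(0,1]$, the procedure of Appendix A uses*

$$\widetilde O\big(HM(HS+\log F)/\alpha\big)$$

*roll-in observations. With probability at least $1-\delta$, it returns $(w,\kappa)$ with $\kappa\le4R$ and $\operatorname{Def}_\kappa(w)\le\alpha$. It does not need to know $R$. It accesses $\Phi$ through $\widetilde O(HS/\alpha)$ cost-sensitive classification problems over probes, each solvable in time linear in $F$ and polynomial in the other parameters.*

The procedure repeatedly finds a probe with excess demand and draws one fresh observation from each member. Members whose observations land in the probe gain weight.

**Comparison with CPC's Theorem 2.** The proof uses no relation between stages, so it applies to each stage alone with $H=1$. Take a $(1,\eta)$ cover and $\alpha=S\eta\le1$. Then $\sum_z(d_h^\omega-\kappa q_h^w)_+\le2S\eta$ for every $\omega$. Let $\rho_h$ be the calibrated law followed by a uniform joint action. Applying Cauchy–Schwarz to the dominated part of $d_h^\omega$ gives

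$$\mathbb E_\omega\, g(X_h,j_h)\le2S\eta+\sqrt{4RJ\,\mathbb E_{\rho_h}g^2}\qquad\text{for all }g\text{ with values in }[0,1].$$

This is CPC's conclusion with $4$ in place of $5$. It costs $\widetilde O(HM(1+S^{-1}\log F)/\eta)$ episodes instead of $\widetilde O(HMR\log F/\eta)$.

## 4 FROM A CALIBRATED MIXTURE TO AN EQUILIBRIUM

### 4.1 A VARIANCE-SENSITIVE CERTIFICATE

Let $\widehat V_h$ take values in $[0,H-h+1]$, with $\widehat V_{H+1}=0$. Write $\mu_h(x,j)$ and $\sigma_h^2(x,j)$ for the conditional mean and variance of $\widehat V_{h+1}(X_{h+1})$. Both depend on $x$ only through $\phi^\star(x)$. A policy in an action slot denotes averaging over that policy.

CPC's Theorem 3 bounds the gap by Bellman errors along best responses. We need a version in which errors proportional to the variance are almost free.

**Lemma 3 (Certificate).** *Let $0\le\theta\le1/(4H)$ and $m_h\ge0$. Suppose that, for all $h,x,a,b$,*

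$$\begin{aligned}(r_h+\mu_h-\theta\sigma_h^2)(x,a,\widehat\nu)&\le\widehat V_h(x)+m_h(x),\\ (r_h+\mu_h+\theta\sigma_h^2)(x,\widehat\pi,b)&\ge\widehat V_h(x)-m_h(x).\end{aligned}\tag{2}$$

*Then $\operatorname{Gap}(\widehat\pi,\widehat\nu)\le8\theta H^2+4\sup_\omega\sum_h\mathbb E_\omega m_h(X_h)$.*

### 4.2 MERGING DECODERS ALONG UNILATERAL DEVIATIONS

Let $q_h$ denote both the latent law and the observation law of a mixture of roll-in policies. Assume that a known $\kappa\ge1$ satisfies

$$\sum_{h,z}\big(v_h(z)-\kappa q_h(z)\big)_+\le\frac{\varepsilon}{16H}.\tag{3}$$

Put $\ell=\log(10HSJ/\delta)$ and $L=\log(2F/\delta)$, and set

$$\lambda=\frac{\varepsilon}{2304H^2},\qquad n=\left\lceil\frac{160\kappa HS\ell}{\lambda\varepsilon}\right\rceil,\qquad T=\left\lceil\frac{32\kappa(A+B)L}{\lambda\varepsilon}\right\rceil .$$

**Algorithm 1: Nash learning by interval betting**

Set $\widehat V_{H+1}=0$ and give every decoder wealth $W(\phi)=1$. Wealth is never reset. For $h=H,\dots,1$, use labels $Y=\widehat V_{h+1}(X_{h+1})$ and do the following.

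1. **Build tables.** For each $j$, draw $n$ observations from $q_h$ and play $j$. For each cell and each $j$, compute the count $N$, the label mean $\widehat\mu$ and the unbiased sample variance $\widehat\sigma^2$. If $N\ge2$, form the interval
$$\Big[\widehat\mu\pm\Big(18\lambda\widehat\sigma^2+\frac{2\ell}{\lambda N}\Big)\Big]\cap[0,H-h].$$
Otherwise use $[0,H-h]$. Let $I^\phi(x,j)$ be the interval of the $\phi$-cell containing $x$.
2. **Merge tables.** For $t=1,\dots,T$:
   - Let $g_t(x,j)$ minimize $g\mapsto\sum_\phi W(\phi)\operatorname{dist}(g,I^\phi(x,j))$. Choose bets $s_t^\phi(x,j)$, each the negative of a subgradient of the corresponding distance at $g_t(x,j)$, such that $\sum_\phi W(\phi)s_t^\phi(x,j)=0$.
   - Let $(\pi_t(\cdot\mid x),\nu_t(\cdot\mid x))$ be an equilibrium of the matrix $(r_h+g_t)(x,\cdot,\cdot)$, and let $u_t(x)$ be its value.
   - Draw $x\sim q_h$ and play $j=(a,b)$ with probability
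   $$e_t(a,b\mid x)=\frac{\pi_t(a\mid x)+\nu_t(b\mid x)}{A+B}.$$
   - Observe $Y$ and multiply each $W(\phi)$ by $1+\lambda s_t^\phi(x,j)(Y-g_t(x,j))$.
3. **Average.** Let $\widehat\pi_h,\widehat\nu_h,\widehat V_h$ be the averages over $t$ of $\pi_t,\nu_t,u_t$.

Return $(\widehat\pi,\widehat\nu)$.

The bets exist because $g_t$ minimizes a convex function. All functions of $x$ are evaluated on demand from stored tables and wealth vectors, without recursion across stages.

**Theorem 4 (Fitting with an additive decoder cost).** *Under (3), Algorithm 1 returns an $\varepsilon$-Nash Markov product pair with probability at least $1-\delta$. It uses*

$$H(Jn+T)=O\left(\frac{\kappa H^4SAB\log(HSAB/\delta)+\kappa H^3(A+B)\log(F/\delta)}{\varepsilon^2}\right)$$

*queries. Its computation is polynomial in this number and $F$.*

The bets balance, so total wealth stays equal to $F$. The true decoder profits whenever the forecast misses its interval. These misses therefore have total size $O(L/\lambda)$ over all rounds and stages. Appendix B gives the proof.

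### 4.3 TOTAL COST

**Corollary 5 (Cover-to-equilibrium conversion).** *Let $\eta=\varepsilon/(32SH^2)$, as in CPC. Suppose a provider returns a $(1,\eta)$ cover with probability at least $1-\delta/4$, at cost $N_{\rm cover}$. Then, with probability at least $1-\delta$, an $\varepsilon$-Nash pair is obtained from*

$$N_{\rm cover}+\widetilde O\left(\frac{H^2M(HS+\log F)}{\varepsilon}+\frac{H^4RSAB}{\varepsilon^2}+\frac{H^3R(A+B)\log F}{\varepsilon^2}\right)\tag{4}$$

*episodes.*

*Proof.* Apply Theorem 2 with $\alpha=\varepsilon/(32H)$ and failure level $\delta/4$. Since $v_h\le c_h+\eta$, the left side of (3) is at most $\alpha+HS\eta=\varepsilon/(16H)$. Apply Theorem 4 with failure level $\delta/2$. ∎

An expensive provider would hide this gain, and the bound for CPC's provider is a polynomial in $1/\eta$ of unspecified degree. The next auxiliary result, proved in Appendix C, makes the provider a lower-order cost. We have not optimized its polynomial factors.

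**Proposition 6 (A provider linear in $1/\eta$).** *For $\eta\in(0,1)$, an online procedure uses $\widetilde O(H^3S^4J\log F/\eta)$ episodes and computation polynomial in this number and $F$. With probability at least $1-\delta$, it returns mixtures with $v_h\le\kappa q_h+\eta$ for all $h$, where $\kappa=O(S\log(2HS/\eta))$ is known.*

With $\eta=\varepsilon/(16SH^2)$, these mixtures satisfy (3). Theorem 4 then gives the following.

**Corollary 7 (Learning without a supplied cover).** *In any zero-sum Block game, an $\varepsilon$-Nash pair can be learned with probability at least $1-\delta$ from*

$$\widetilde O\left(\frac{H^4S^2AB+H^3S(A+B)\log F}{\varepsilon^2}+\frac{H^5S^5AB\log F}{\varepsilon}\right)$$

*online episodes.*

## 5 MATCHING LOWER BOUNDS

**Theorem 8 (Necessary costs).** *Let $A,B\ge3$, $H\ge8$, $4\le R\le\min\{M,S\}$ and $\varepsilon\le1/64$. Consider Block games with at most $S$ latent states and $F$ decoders, supplied with exact covers of size at most $M$ and coverage factor at most $R$. Suppose a learner with budget $N$ returns an $\varepsilon$-Nash pair with probability at least $3/4$ on all of them.*

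1. *If $H\ge4\log_2R$, then $N=\widetilde\Omega(H^3R(A+B)\log F/\varepsilon^2)$. This holds even if the learner knows the library's policies and runs arbitrary full episodes.*
2. *If the learner accesses the game and library only through queries, then $N=\Omega(H^4RSAB/\varepsilon^2)$.*
3. *Under the same query access, $N=\Omega(H^3MR/\varepsilon)$.*

In this parameter range, the post-cover cost in (4) is optimal up to logarithms in two cases.

- If $M\le HR(A+B)/\varepsilon$, the calibration term is absorbed by the fitting terms.
- If $R\asymp S$ and $\log F=O(HS)$, part 3 matches the calibration term for every $M$.

Part 1 with $R=S$ also matches Corollary 7 when $\log F\ge HS\min\{A,B\}$ and $\varepsilon\le1/(H^2S^4\min\{A,B\})$. The online minimax rate is then $\widetilde\Theta(H^3S(A+B)\log F/\varepsilon^2)$.

The calibration step is tight as a problem in its own right.

**Proposition 9 (Necessary cost of calibration).** *Let $S\ge3$, $M\ge2560S$ and $\alpha\le1/4$, and consider a single stage. Suppose a procedure sees only roll-in observations and, for every library, returns $w$ with $\operatorname{Def}_{5R}(w)\le\alpha$ with probability at least $3/4$. Then its budget is $\widetilde\Omega(M(S+\log F)/\alpha)$.*

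Appendix D proves both statements.

## 6 RELATED WORK

**Covers and sampling mixtures.** CPC is the closest work. The conversion problem, the use of candidate-decoder events, and the analysis along best responses come from it. Cover providers include those of Misra et al. (2020), Mhammedi et al. (2023) and Rohatgi & Foster (2025), and Amortila et al. (2024) optimize coverage objectives. Our weight update is of Winnow type (Littlestone, 1988). Allocating reusable samples by the running maximum of a weight is due to Zhang et al. (2024), in multi-distribution learning. Proposition 6 uses optimism over consistent candidates, as in Jiang et al. (2017).

**Equilibria with function approximation.** For Block games with unknown decoders, Ni et al. (2023) obtain $\widetilde O(H^6d^4J^3/\varepsilon^2)$ at rank $d$, as tabulated in CPC with the class logarithm suppressed. Their result also covers general-sum games. Li et al. (2027) obtain leading term $\widetilde O(d^2H^3/\varepsilon^2)$ for linear games with known features. In our setting that would require a revealed decoder, linear rewards and $d=SJ$.

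Huang & Cheng (2026) prove the sharp single-agent rate $H^4dA\log|\Theta|/\varepsilon^2$ for time-inhomogeneous low-rank MDPs. Their kernel class $\Theta$ must model the emissions, which we do not assume. Additive action dependence is known for tabular games with a generative model (Li et al., 2022) and under per-player approximation assumptions (Wang et al., 2023). Our $SAB$ lower bound is consistent with the tabular result because its rewards depend on the observation.

**Borrowed tools.** The role of unilateral deviations was identified by Cui & Du (2022). Exploring around an online estimate follows the estimation-to-decisions approach, developed for games by Foster et al. (2023). Choosing a forecast that neutralizes the aggregate bet is defensive forecasting (Vovk et al., 2005). Lemma 3 adapts the total-variance argument of Azar et al. (2013). Part 1 of Theorem 8 builds on the tree-and-waiting construction of Domingues et al. (2021).

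## 7 CONCLUSION

The latent table and the decoder have different prices in a Block game. The table requires all $AB$ joint actions at every stage. The decoder requires only $A+B$ unilateral deviations, and its cost is shared across stages. Together with adaptive calibration, this separation gives the optimal leading cost of turning a policy cover into an equilibrium.

## A PROOF OF THE CALIBRATION THEOREM

Symbols introduced in an appendix are local to it.

We use one standard inequality. Let $X_T$ be a sum of $T$ adapted $[0,1]$ variables, and let $\mu_T$ be the sum of their conditional means. For $\theta\in(0,1]$ and $\tau>0$, each of

$$X_T\le(1+\theta)\mu_T+\tau/\theta,\qquad X_T\ge(1-\theta)\mu_T-\tau/\theta\tag{5}$$

holds for all $T$ simultaneously with probability at least $1-e^{-\tau}$. Indeed, $e^u\le1+u+u^2$ for $|u|\le1$ makes $\exp(\pm\theta(X_T-\mu_T)-\theta^2\mu_T)$ a supermartingale, and Ville's inequality applies.

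### A.1 THE PROCEDURE

Let $G=1+\lceil\log_2\min\{M,S\}\rceil$, $\ell_0=\log(6G/\delta)$ and $\Lambda=H\log M+\ell_0$. Try the guesses $K=1,2,4,\dots,2^{G-1}$ in order, each with fresh data. For a guess $K$, put

$$\tau=\log F+HS\log(M+1)+HK\log(MK+1)+\ell_0,\qquad n=\lceil160\tau/\alpha\rceil .$$

Start from uniform weights and repeat the following steps.

1. Let $\bar w_{h,i}$ be the largest value of $w_{h,i}$ so far. Abandon the guess if $\sum_{h,i}\bar w_{h,i}>H+25\Lambda$, or if more than $175K\Lambda/\alpha$ updates have been made.
2. Extend the *audit sample* of member $(h,i)$ to $nk_{h,i}$ observations, where $k_{h,i}=\lceil K\bar w_{h,i}\rceil$. Let $\widehat C$ be the empirical demand from the first $n$ observations of each member. Let $\widehat U_w$ be the empirical supply from all audit observations.
3. Find a probe maximizing $\widehat C-\frac32K\widehat U_w$. If the maximum is at most $\alpha/2$, return $(w,2K)$.
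4. Otherwise draw one fresh observation from each member, separate from the audit samples. Let $\xi_{h,i}$ indicate that it lies in $E_h$. Multiply $w_{h,i}$ by $1+\xi_{h,i}/16$ and renormalize each stage.

The objective in step 3 is a sum over observations of a gain that depends on the label $\iota(h,\phi(x))$. It is therefore a cost-sensitive classification problem. For fixed $\phi$, it separates over stages and cells.

A guess uses at most

$$n\big(HM+K(H+25\Lambda)\big)+HM\big(1+175K\Lambda/\alpha\big)$$

observations. Since $K\le2\min\{M,S\}$, this gives the stated sample and oracle bounds.

### A.2 UNIFORM ACCURACY OF THE AUDIT

We claim that, with probability at least $1-4e^{-\ell_0}$, in every round and for every probe,

$$|\widehat C-C|\le\frac C{16}+\frac\alpha{10},\qquad K|\widehat U_w-U_w|\le\frac{KU_w}{16}+\frac\alpha{10}.\tag{6}$$

There are $F(M+1)^{HS}$ probes, so (5) with $\theta=1/16$ and a union bound give the first inequality.

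For the second, generate all audit streams in advance. Let $D_{h,i}(k)$ be the number of the first $nk$ observations of $(h,i)$ that lie in $E_h$, minus $\frac{17}{16}nkP_{h,i}(E_h)$. Then

$$nK\Big(\widehat U_w-\tfrac{17}{16}U_w\Big)=\sum_{h,i}\frac{Kw_{h,i}}{k_{h,i}}D_{h,i}(k_{h,i}).$$

The coefficients lie in $[0,1]$ and sum to at most $K$ within each stage. Hence the right side is at most an unweighted sum of terms $D_{h,i}(k_{h,i})$ over at most $K$ distinct members per stage.

There are at most $(MK+1)^{HK}$ choices of these members and their values $k_{h,i}\in[K]$. By (5), each choice has sum at most $16\tau\le n\alpha/10$, except with probability $e^{-\tau}$. A union bound over choices and probes proves the upper deviation, however $w$ was selected. The lower deviation is symmetric.

**Soundness.** If step 3 returns, then (6) gives, for every probe,

$$\tfrac{15}{16}C\le\tfrac{51}{32}KU_w+\tfrac34\alpha .$$

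Thus $C\le2KU_w+\alpha$, and Lemma 1 gives $\operatorname{Def}_{2K}(w)\le\alpha$. This holds for every guess.

### A.3 A GUESS $K\ge R$ IS NEVER ABANDONED

If step 3 does not return, (6) shows that the selected probe satisfies

$$\tfrac{17}{16}C>\tfrac{45}{32}KU_w+\tfrac14\alpha,\qquad\text{so}\qquad C\ge1.3KU_w+\alpha/5 .$$

Since $\operatorname{Def}_K(w^\circ)=0$, Lemma 1 gives $KU_{w^\circ}\ge C$.

Over the first $T$ updates and all stages, let $X$ and $X^\circ$ be the sums of $\langle w_h,\xi_h\rangle$ and $\langle w_h^\circ,\xi_h\rangle$. Let $\mu$ and $\mu^\circ$ be the corresponding sums of conditional means. These are the sums of $U_w$ and $U_{w^\circ}$ at the selected probes, so

$$\mu^\circ\ge1.3\mu+T\alpha/(5K).\tag{7}$$

The potential $\sum_{h,i}w^\circ_{h,i}\log w_{h,i}$ starts at $-H\log M$ and is never positive. An update at stage $h$ increases it by at least $\log(17/16)\langle w_h^\circ,\xi_h\rangle-\langle w_h,\xi_h\rangle/16$. Therefore

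$$X^\circ\le\tfrac{33}{32}X+17H\log M .$$

By (5), with probability at least $1-2e^{-\ell_0}$, for all $T$,

$$X^\circ\ge\tfrac{15}{16}\mu^\circ-16\ell_0,\qquad X\le\tfrac{17}{16}\mu+16\ell_0 .$$

These three inequalities give $\mu^\circ\le1.2\mu+35\Lambda$. Combining this with (7) yields $T\le175K\Lambda/\alpha$ and $\mu\le350\Lambda$. Hence $X\le400\Lambda$.

An update increases $w_{h,i}$ by at most $w_{h,i}\xi_{h,i}/16$. It follows that $\sum_{h,i}\bar w_{h,i}\le H+X/16\le H+25\Lambda$. Neither condition in step 1 is ever met, so the guess returns.

The first guess with $K\ge R$ has $K<2R$. A union bound over six events and $G$ guesses proves Theorem 2. ∎

## B PROOFS OF THE NASH GUARANTEES

### B.1 PROOF OF LEMMA 3

Fix a Markov deviation by one player against the other's returned policy, and take all expectations under this pair. Put

$$f_h(x)=\mathbb E[\mu_h\mid X_h=x],\qquad \epsilon_h(x)=\theta\,\mathbb E[\sigma_h^2\mid X_h=x]+m_h(x),\qquad D=\sum_h\mathbb E\epsilon_h .$$

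The value of the pair minus $\mathbb E\widehat V_1$ equals $\sum_h\mathbb E[r_h+\mu_h-\widehat V_h]$. By (2), the deviator improves on $\mathbb E\widehat V_1$ by at most $D$.

We next show that

$$\sum_h\mathbb E(\widehat V_h-f_h)_+\le H+D .$$

If the minimizer deviates, (2) gives $\widehat V_h-f_h\le1+\epsilon_h$, and the claim follows. If the maximizer deviates, (2) gives $f_h-\widehat V_h\le\epsilon_h$. The claim then follows from $\sum_h\mathbb E(\widehat V_h-f_h)=\mathbb E\widehat V_1\le H$.

Jensen's inequality and a shift of the index now give

$$\sum_h\mathbb E\sigma_h^2\le\sum_h\mathbb E[\widehat V_{h+1}^2-f_h^2]\le\sum_h\mathbb E[\widehat V_h^2-f_h^2]\le2H(H+D).$$

Thus $D\le2\theta H^2+D/2+\sum_h\mathbb Em_h$, so $D\le4\theta H^2+2\sum_h\mathbb Em_h$. Adding the bounds for the two players proves the lemma. ∎

### B.2 PROOF OF THEOREM 4

Note that $\lambda H\le1/2304$. Every $g_t$ lies in $[0,H-h]$, so $\widehat V_h\in[0,H-h+1]$ and all wealths stay positive. Write $I^\star$ and $s^\star$ for the intervals and bets of $\phi^\star$.

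**Step 1: the true table.** We show that, with probability at least $1-\delta/2$, for all $h,x,j$ and $z=\phi^\star(x)$,

$$[\mu_h\pm8\lambda\sigma_h^2]\subseteq I^\star,\qquad |I^\star|\le72\lambda\sigma_h^2+\frac{10\ell}{\lambda nq_h(z)}.\tag{8}$$

The last term is infinite if $q_h(z)=0$.

The function $\widehat V_{h+1}$ is fixed before stage $h$ is sampled. Given the count $N$ of a true cell and a joint action, its labels are i.i.d. with mean $\mu=\mu_h$ and variance $\sigma^2=\sigma_h^2$. The inequality $e^u\le1+u+u^2$ gives

$$|\widehat\mu-\mu|\le\lambda\sigma^2+\frac{\ell}{\lambda N}$$

except with probability $2e^{-\ell}$.

Theorem 10 of Maurer & Pontil (2009), rescaled to $[0,H]$, states that for $N\ge2$ i.i.d. variables, $|\widehat\sigma-\sigma|\le H\sqrt{2\ell/(N-1)}$ except with probability $2e^{-\ell}$. On that event, each of $\sigma^2$ and $\widehat\sigma^2$ is at most twice the other plus $8H^2\ell/N$. The radius in step 1 of the algorithm therefore satisfies

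$$9\lambda\sigma^2+\frac{\ell}{\lambda N}\le18\lambda\widehat\sigma^2+\frac{2\ell}{\lambda N}\le36\lambda\sigma^2+\frac{5\ell}{2\lambda N}.$$

Also $\sigma^2\le\mu(H-h-\mu)$, which gives $[\mu\pm8\lambda\sigma^2]\subseteq[0,H-h]$. This proves the inclusion in (8), including when $N<2$.

If $nq_h(z)\ge8\ell$, a Chernoff bound gives $N\ge nq_h(z)/2\ge2$ except with probability $e^{-\ell}$, and the length bound follows. Otherwise its right side exceeds $H$ and it is trivial. The total failure probability is at most $5HSJe^{-\ell}=\delta/2$.

**Step 2: one wealth bound for all stages.** A bet lies in $[-1,1]$. It is positive only if $g_t\le\min I^\phi$, and negative only if $g_t\ge\max I^\phi$. Its magnitude is below one only if $g_t\in I^\phi$. Define

$$\xi_{h,t}(x,j)=|s_t^\star|\,|\mu_h-g_t|,\qquad\bar\xi_{h,t}=\mathbb E_{x\sim q_h,\,j\sim e_t}\,\xi_{h,t}(x,j).$$

Suppose (8) holds at stage $h$, and let $U=s_t^\star(Y-g_t)$. If $s_t^\star\ne0$, then $s_t^\star(\mu_h-g_t)\ge0$ and $|\mu_h-g_t|\ge8\lambda\sigma_h^2$. Consequently,

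$$\mathbb E[U\mid x,j]=\xi_{h,t},\qquad\mathbb E[U^2\mid x,j]\le|s_t^\star|\big(\sigma_h^2+(\mu_h-g_t)^2\big)\le\frac{\xi_{h,t}}{4\lambda}.$$

Since $1/(1+u)\le1-u+2u^2$ for $|u|\le1/2$,

$$\mathbb E\left[\frac1{1+\lambda U}\,\middle|\,\text{past}\right]\le\exp(-\lambda\bar\xi_{h,t}/2).$$

Consider the process $\exp(\frac\lambda2\sum\bar\xi_{h,t})/W(\phi^\star)$ over all rounds of all stages, stopped at the first table that violates (8). Each table is built before the rounds of its stage, so this process is a nonnegative supermartingale starting at one.

The bets balance, so $W(\phi^\star)\le\sum_\phi W(\phi)=F$. By Markov's inequality and Step 1, with probability at least $1-\delta$, both (8) and

$$\sum_{h,t}\bar\xi_{h,t}\le2L/\lambda\tag{9}$$

hold. We work on this event.

**Step 3: the certificate.** We have $|\mu_h-g_t|\le|I^\star|+\xi_{h,t}$, because either $|s_t^\star|=1$ or both numbers lie in $I^\star$. For every $a$,

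$$\sum_b\nu_t(b\mid x)\,\xi_{h,t}(x,a,b)\le(A+B)\,\mathbb E_{j\sim e_t}\xi_{h,t}(x,j),$$

and the same bound holds for $\pi_t$ and every $b$. Define

$$m_h(x)=\min\left\{H,\ \frac{10\ell}{\lambda nq_h(\phi^\star(x))}+\frac{A+B}{T}\sum_t\mathbb E_{j\sim e_t}\xi_{h,t}(x,j)\right\}.$$

The matrix equilibria satisfy $(r_h+g_t)(x,a,\nu_t)\le u_t(x)\le(r_h+g_t)(x,\pi_t,b)$. Replace $g_t$ by $\mu_h$ using the preceding bounds and (8), then average over $t$. This gives (2) with $\theta=72\lambda=\varepsilon/(32H^2)$. The cap at $H$ is valid because $r_h+\mu_h$ and $\widehat V_h$ both lie in $[0,H]$.

For any $\omega$, common emissions, (3) and (9) give

$$\sum_h\mathbb E_\omega m_h\le\frac\varepsilon{16}+\kappa\sum_h\mathbb E_{q_h}m_h\le\frac\varepsilon{16}+\frac{10\kappa HS\ell}{\lambda n}+\frac{2\kappa(A+B)L}{\lambda T}\le\frac{3\varepsilon}{16}.$$

Lemma 3 bounds the gap by $\varepsilon/4+3\varepsilon/4=\varepsilon$. ∎

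## C PROOF OF THE PROVIDER BOUND

Set

$$\theta=\frac1{9H},\qquad\Gamma=1+3\theta,\qquad\beta=\frac{\eta}{61HS^3},\qquad M_0=1+S\lceil\log_2(S/\beta)\rceil .$$

Let $\tau=\log(6H^2M_0F^2S^3J/\delta)$ and $n=\lceil\tau/(\theta\beta)\rceil$. Note that $\Gamma\le4/3$ and $\Gamma^{2H}\le2$.

**Estimates.** Keep a list of policies for each stage $k$, initially containing one arbitrary policy. Let $U_k$ be the *sum* of their stage-$k$ observation laws, and let $U_k(z)$ be its mass on latent state $z$. Let $U_k^j$ be the corresponding measure of observation and successor under action $j$. Whenever a policy joins a list, including at the start, collect $n$ transitions from it for each $j$.

Counts divided by $n$ estimate $U_k(G)$, using one fixed action, and $U_k^j(G\times\{\phi=y''\})$. Here $G=\{\phi=y\}\cap\{\phi'=y'\}$ ranges over intersections of two cells. We also estimate cell probabilities from at most $HM_0$ trial batches of $n$ episodes.

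By (5) and a union bound, with probability at least $1-\delta$, every estimate $\widehat m$ of a mass $m$ always satisfies $|\widehat m-m|\le\theta m+\beta$. Put $m^+=(\widehat m+\beta)/(1-\theta)$ and $m^-=(\widehat m-\beta)_+/(1+\theta)$. On this event,

$$m^-\le m\le m^+,\qquad m^+\le\Gamma m+3\beta,\qquad m\le\Gamma m^-+3\beta.\tag{10}$$

**Procedure.** A *target* is a stage $h$ and a cell $E=\{\phi=y_0\}$. For each target, set $V_h(y)=\mathbf 1\{y=y_0\}$. For $k=h-1,\dots,1$, let $V_k(y)$ be the largest $u\in[0,1]$ for which some action $j=\omega_k(y)$ satisfies

$$u\,U_k^-(G)\le\sum_{y''}U_k^{j,+}(G\times\{\phi=y''\})\,V_{k+1}(y'')\tag{11}$$

for every $G=\{\phi=y\}\cap\{\phi'=y'\}$. Let $\widehat v=\sum_yU_1^+(\phi=y)V_1(y)$. Stop if every target satisfies

$$\widehat v\le4U_h^+(E)+49HS^3\beta.\tag{12}$$

Otherwise choose a violating target and run a trial batch of its policy $\omega\circ\phi$. Let $P_k$ be that policy's stage-$k$ law. Add the policy to each list $k\le h$ for which some cell $E'$ has $P_k^-(E')>U_k^+(E')+\beta$, and repeat. Abort if nothing is added or if a list would exceed $M_0$ policies.

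We now work on (10) and show that the procedure never aborts.

**Lists stay short.** An addition at stage $k$ implies $P_k(E')>U_k(E')+\beta$. By common emissions, some latent state has $1\ge P_k(z)>U_k(z)+\beta/S$. The addition at least doubles $U_k(z)+\beta/S$, which was below one. Each state can do this at most $\lceil\log_2(S/\beta)\rceil$ times, so lists have at most $M_0$ members. Nothing is added at stage one, so $U_1$ remains the initial law.

**Every trial adds a policy.** Suppose a trial adds nothing. Applying (10) to the true cells gives $P_k(z)\le2U_k(z)+9\beta$ for all $k\le h$ and all $z$. Define

$$e_k(x)=\Big(V_k(\phi(x))-\Gamma^2\,\mathbb E\big[V_{k+1}(\phi(X_{k+1}))\mid x,\omega_k(\phi(x))\big]\Big)_+\in[0,1].$$

This function is constant on each $G=\{\phi=y\}\cap\{\phi^\star=z\}$. There, (10) and (11) give $U_k(G)e_k\le3\Gamma S\beta+3\beta\le7S\beta$. Summing over the $S^2$ sets and changing measure,

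$$\mathbb E_{P_k}e_k\le14S^3\beta+9S\beta\le23S^3\beta .$$

Unrolling over $k$ and using $P_h(E)\le2U_h(E)+9S\beta$ gives

$$\mathbb EV_1(\phi(X_1))\le\Gamma^{2H-2}\big(2U_h(E)+23HS^3\beta\big).$$

Finally, $\widehat v\le\Gamma\,\mathbb EV_1(\phi(X_1))+3S\beta$. So the target satisfies (12), a contradiction.

**Coverage at termination.** Take $\phi=\phi^\star$ and a target $(h,z)$. The optimal probabilities of reaching this target satisfy the population version of (11) with equality, because each $G$ lies inside one latent state. Backward induction and (10) show that the functions $V_k$ dominate these probabilities. Thus $v_h(z)\le\widehat v$, and (12) gives

$$v_h(z)\le6U_h(z)+\eta .$$

The uniform mixture of each list therefore satisfies Proposition 6 with $\kappa=6M_0$. The cost is at most $HM_0(J+1)n=\widetilde O(H^3S^4J\log F/\eta)$ episodes. All computations range over at most pairs of decoders. ∎

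## D PROOFS OF THE LOWER BOUNDS

### D.1 DETECTING A MASKED ARM

Let $\chi$ be a random $\pm1$ function on a set of labels, whose values at any $k$ distinct labels are independent and unbiased. For $k=0$ we allow $\chi\equiv1$.

A learner repeatedly pulls one of $n$ arms, each time at a label it has not used before, and sees a sign $Y$. Under $\mathbb P_a$, the mean of $Y$ is $\gamma\chi(x)$ when arm $a$ is pulled at label $x$, and zero for other arms. Under $\mathbb P_0$ it is always zero. These are laws of the transcript, averaged over $\chi$.

**Lemma 10.** *If the learner makes at most $2^{-18}n(k+1)/\gamma^2$ pulls, then $\frac1n\sum_a\operatorname{TV}(\mathbb P_a,\mathbb P_0)\le1/16$.*

*Proof.* Let $m=\lfloor2^{-13}(k+1)/\gamma^2\rfloor$, and let $\mathbb P_a'$ bias only the first $m$ pulls of $a$. Under $\mathbb P_0$, set $\zeta_t=Y_t\chi(x_t)$ for the $t$-th pull of $a$. If that pull never occurs, let $\zeta_t$ be an independent fair sign. Then $\zeta_1,\dots,\zeta_m$ are independent fair signs, and

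$$\frac{d\mathbb P_a'}{d\mathbb P_0}=\mathbb E_0\Big[\sum_{I\subseteq[m]}\gamma^{|I|}\prod_{t\in I}\zeta_t\ \Big|\ \text{transcript}\Big].$$

The terms with $1\le|I|\le k$ vanish because the labels are distinct. Jensen's inequality and orthogonality give

$$\mathbb E_0\Big(\frac{d\mathbb P_a'}{d\mathbb P_0}-1\Big)^2\le\sum_{d>k}\binom md\gamma^{2d}\le\sum_{d\ge1}(2^{-13}e)^d\le2^{-10}.$$

Thus $\operatorname{TV}(\mathbb P_a',\mathbb P_0)\le2^{-6}$.

Let $N_a$ count the pulls of $a$. The laws $\mathbb P_a$ and $\mathbb P_a'$ agree on $\{N_a\le m\}$, so $\operatorname{TV}(\mathbb P_a,\mathbb P_0)\le2^{-5}+\mathbb P_0(N_a>m)$. By the pull budget, the last term averages to at most $2^{-5}$. ∎

### D.2 THE COMMON SKELETON

Let $K=\lfloor H/4\rfloor$. There are two observable absorbing states, Win and Lose. Win pays one in each of the last $K$ stages and is always entered in time to collect $K$. Other rewards are zero unless stated otherwise.

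At stage one, the joint action $(1,1)$ continues the game. If $a\ne1$, the game moves to Lose. If $a=1$ and $b\ne1$, it moves to Win. Every library contains two members that reach Win and Lose surely in this way.

We use $\operatorname{Gap}(\pi,\nu)\ge V^\star-V^{\pi,\nu_0}$, where $V^\star$ is the game value and $\nu_0$ is a fixed policy that continues at stage one. All secrets below are independent and uniform.

### D.3 THEOREM 8, PART 1

Exchanging the players and replacing $r$ by $1-r$ preserves the gap, so assume $A\ge B$. Let $G$ be the largest power of two with $2G+2\le R$.

**Construction.** In stages $2,\dots,K+1$, the maximizer chooses one of $G$ lanes through a deterministic binary tree, idling once the choice is complete. In each of the next $K$ stages, it sees its lane $i$ and a fresh uniform label $x\in\mathbb F_q$, where $q$ is a power of two. The latent state is $(i,\chi(x))$.

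The sign $\chi(x)$ is determined by the first bit of $f(x)$, for a secret polynomial $f$ of degree below $k=\lfloor\log F/\log q\rfloor$. This gives $k$-wise independent signs and at most $F$ decoders. The two latent states of a lane occur with probabilities proportional to their label sets and emit uniformly on those sets.

In each of these stages the maximizer may wait or bet. A bet consists of a sign $s$ and one of $\lfloor(A-1)/2\rfloor$ indices. An *arm* is a triple of stage, lane and index, so there are $n=KG\lfloor(A-1)/2\rfloor\ge2$ arms.

Put $\gamma=8\varepsilon/K$. A bet on one secret arm leads to Win with probability $(1+\gamma s\chi(x))/2$. Any other bet leads to Win with probability $1/2$. A lost bet, or waiting to the end, leads to Lose.

One waiting policy per lane completes a public exact cover, whose size and coverage factor are at most $G+2$. Each stage has at most $2G+2\le S$ latent states.

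**Analysis.** We have $V^\star=K(1+\gamma)/2$. If $\pi$ bets on the secret arm with probability $u$ against $\nu_0$, its gap is at least $4\varepsilon(1-u)$. Success therefore requires $u\ge3/4$. The probabilities with which $\pi$ bets on the arms do not depend on the secrets, so at most one arm meets this requirement.

Let $N_0=n(1+\log_2F)/\gamma^2$, and let $q$ be the smallest power of two with $q\ge16(KN_0)^2$. Suppose $N\le2^{-18}n(k+1)/\gamma^2$, so that $N\le N_0$. Drawing the at most $KN$ labels without replacement changes the law of the transcript by at most $1/16$ in total variation.

Each episode then makes at most one pull in the sense of Lemma 10. The success probability is at most $1/n+1/16+1/16<3/4$. Since $n\asymp HRA$ and $k+1\ge\log F/\log q$, part 1 follows. ∎

### D.4 THEOREM 8, PARTS 2 AND 3

Here the decoder is known. Let $G=\lfloor(R-2)/2\rfloor$ and $p\le1/(2K)$.

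In stages $2,\dots,K+1$, a continuing game is in one of $G$ *corridor* states, drawn uniformly. In corridor state $i$ the maximizer chooses to enter or pass. With probability $1-p$, the game stays in the corridor regardless of this choice. Otherwise, passing leads to Lose, and entering leads to one of $s$ *sites* of group $i$, drawn uniformly. A corridor state at stage $K+2$ leads to Lose.

Counting stages separately, there are $KGs$ sites. Each has maximal visitation at least $p/(2Gs)$. Always entering attains all these maxima at once.

The *specialist* $(h,i)$ enters only in corridor state $i$ at stage $h-1$. It reaches a site with probability at most $p/G$. The specialists and the two members from D.2 form an exact cover with coverage factor at most $G+2$.

In both parts we define an average error $\bar\Delta\in[0,1]$ with $\operatorname{Gap}\ge8\varepsilon\bar\Delta$. It then suffices to show $\mathbb E\bar\Delta\ge3/8$, since this gives $\Pr(\bar\Delta>1/8)\ge2/7>1/4$.

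**Part 2.** Take $p=1/(2K)$, $s=\lfloor(S-2)/G\rfloor-1$ and $\gamma=64\varepsilon/K$. Then $s\ge1$ and $Gs\asymp S$, and each stage has at most $S$ states.

An observation at a site carries a uniform tag in $[B]$. The reward there is one if the minimizer's action differs from the tag, and zero otherwise. For each site $z$ and column $b$ there is a secret row $a_{z,b}$. Action $(a,b)$ leads to Win with probability $(1+\gamma\mathbf 1\{a=a_{z,b}\})/2$, and otherwise to Lose.

Since $K\gamma/2\le1$, playing the secret row of the tag guarantees $K(1+\gamma)/2$ at a site. Let $\nu_0$ play the tag, and let $\bar\Delta$ be the average of $1-\pi(a_{z,b}\mid z,\text{tag }b)$ over all $(z,b)$. Then

$$\operatorname{Gap}\ge KGs\cdot\frac p{2Gs}\cdot\frac{K\gamma}2\,\bar\Delta=8\varepsilon\bar\Delta .$$

Each pair $(z,b)$ is an $A$-armed problem, whose pulls are the queries that play column $b$ at $z$. Put $t=2^{-18}A/\gamma^2$. Fix the other secrets, and apply Lemma 10 with $k=0$ to the learner halted before it exceeds $t$ pulls of this problem. This gives

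$$\mathbb E\,\pi(a_{z,b}\mid z,\text{tag }b)\le\frac1A+\frac1{16}+\Pr(\text{more than }t\text{ pulls}).$$

The expected total number of pulls is at most $Np/G$. If $N\le KG^2sBt/(16p)$, the last term averages to at most $1/16$ over the $KGsB$ problems, and $\mathbb E\bar\Delta\ge3/8$. This threshold has order $H^4RSAB/\varepsilon^2$. ∎

**Part 3.** Take $s=1$ and $p=16\varepsilon/K^2$. At each site, a secret row in $\{1,2\}$ leads to Win and all other rows lead to Lose. Let $\bar\Delta$ be the average probability of a wrong row. Then $\operatorname{Gap}\ge KG\cdot\frac p{2G}\cdot K\bar\Delta=8\varepsilon\bar\Delta$.

At each stage with sites, form $G$ blocks of $m=\lfloor(M-2)/G\rfloor$ members. One secret member of block $i$ is the specialist. The others always pass.

Fix one site and all secrets belonging to other sites. Couple the experiment with a reference experiment in which this site's specialist also always passes. The transcripts agree until a query to the specialist reaches the site. Each such query does so with probability at most $p/G$.

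The reference experiment is independent of the specialist's index and of the secret row. So the first $t=Gm/(16p)$ queries to this block cause a disagreement with probability at most $1/16$. In the reference experiment, the correct row has expected probability at most $1/2$. In the real experiment, its expected probability is therefore at most

$$\frac12+\frac1{16}+\Pr(\text{more than }t\text{ queries to the block}).$$

If $N\le KGt/16$, averaging over the $KG$ blocks gives $\mathbb E\bar\Delta\ge3/8$. This threshold has order $H^3MR/\varepsilon$. ∎

### D.5 PROOF OF PROPOSITION 9

Any finite family of latent laws arises from a preceding stage whose action names the next latent state. It therefore suffices to describe the laws. Let $N$ be the budget.

**The term $MS/\alpha$.** Put $G=S-1$, $m=\lfloor M/G\rfloor\ge2560$ and $u=4\alpha/G$. In each of $G$ blocks of $m$ members, one secret member visits an observable state private to its block with probability $u$. All remaining mass, of all members, goes to a null state.

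We have $R\le2G$. If $w_i^\star$ is the weight of the secret member of block $i$, success requires the average of $\min\{1,10Gw_i^\star\}$ to be at least $3/4$.

Use the coupling of part 3 with $t=m/(16u)$. In the reference experiment, a block of weight at most $16/G$ contributes at most $160/m\le1/16$ in expectation. Thus

$$\mathbb E\min\{1,10Gw_i^\star\}\le\Pr\big(w(\text{block }i)>16/G\big)+\frac1{16}+\frac1{16}+\Pr(\text{more than }t\text{ draws from block }i).$$

The first term averages to at most $1/16$. So does the last if $N\le Gt/16$. Markov's inequality then bounds the success probability by $1/3$. Hence $N=\Omega(MS/\alpha)$.

**The term $M\log F/\alpha$.** Put $u=2\alpha$ and $N_0=M(1+\log_2F)/u$. Let $q$ be the smallest power of two with $q\ge8N_0^2$, and let $f$ be a secret polynomial over $\mathbb F_q$ of degree below $k=\lfloor\log F/\log q\rfloor$.

There are three latent states with uniform emissions: a null state, the graph of $f$, and the complement of that graph in $\mathbb F_q^2$. One secret member visits the graph with probability $u$. Every other member visits the complement with probability $u$. The remaining mass is null. Then $R\le2$, and success requires weight at least $1/20$ on the secret member.

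In the reference experiment, all non-null observations are uniform on $\mathbb F_q^2$. The two experiments can be coupled to agree unless one of three events occurs.

- The first $k$ points of the secret member have a repeated first coordinate. This has probability at most $k^2/q$.
- A reference point of another member lies on the graph. This has probability at most $N/q$.
- The secret member produces more than $k$ points. This has probability at most $Nu/(M(k+1))$.

In the reference experiment, the secret member receives weight at least $1/20$ with probability at most $20/M$. If $N\le M(k+1)/(4u)$, these four probabilities sum to less than $3/4$. Hence $N=\widetilde\Omega(M\log F/\alpha)$. The larger of the two lower bounds is at least half their sum. ∎

## E LIMITATIONS

Parts 2 and 3 of Theorem 8 concern query access. They do not show that $H^4S^2AB/\varepsilon^2$ is necessary for unrestricted online learners. For $M>HR(A+B)/\varepsilon$, the $\varepsilon^{-1}$ term for Nash learning lies between $H^3MR/\varepsilon$ and $H^2M(HS+\log F)/\varepsilon$, and we do not close this gap in general.

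Algorithm 1 enumerates $\Phi$, as CPC's calibration program does. Its merging samples depend on the reward, so they cannot be shared across reward functions as CPC's buffers can. All guarantees assume exact Block structure and $\phi^\star\in\Phi$.
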